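# Leave-One-Out Imputation Learning for Controlling the Variance of Batch-Adaptive Doubly Robust Estimation Under Sparse Data

Claude

*Autonomous unpublished manuscript*

Batch-Adaptive Doubly Robust (BADR) learning debiases conversion rate prediction by normalizing inverse propensity weights within each batch. It trains its imputation model on a delta-method approximation of the resulting variance. We ask whether a loss computed from one batch can track the true variance when propensity scores are arbitrarily small. We assume independent clicks, fixed learned propensity scores, batch-centered imputations, and residuals bounded by $M$. We show that the delta-method loss can prefer a model whose variance exceeds the optimum by an unbounded factor, even with accurate propensity scores. A leave-one-out loss avoids this failure, because self-normalized averages satisfy a reverse Efron–Stein inequality. Whatever the weights, interactions of order above $m$ carry variance at most $M^2 2^{-m}$, and this bound is sharp. Hence, with accurate propensity scores, the expected leave-one-out loss lies between the variance $V$ and $V(2+\log_2(M^2/V))$. It is also at most $(1+19/N)V+75M^2e^{-N/512}$, where $N$ is the effective number of clicks. Inaccurate scores cost a factor of at most $1/(1-\bar p)$ on each side when all true and learned scores are below $\bar p$. Finally, the logarithm and an exponential remainder are unavoidable for every nonnegative batch loss that vanishes without clicks and bounds the variance under unknown propensities.

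CCS Concepts: • **Information systems → Recommender systems**;

Additional Key Words and Phrases: Post-Click Conversion Rate, Doubly Robust Learning, Self-Normalization, Jackknife, Efron–Stein Inequality

## 1 Introduction

**Post-Click Conversion Rate (CVR)** models are trained on clicked events but must serve all events. **Doubly Robust (DR)** learning corrects this mismatch by imputing every prediction error and reweighting the observed residuals by inverse propensity scores [19]. Sparse clicks make some of these weights enormous.

Pan et al. [15] recently proposed BADR, which has two components. Its estimator divides each batch by the total inverse propensity weight of the clicks in that batch. Its imputation model is trained to minimize a delta-method approximation of the variance of this ratio.

The two components rely on opposite conditions. Normalization matters most when one click can dominate its batch, whereas the delta method presumes that no click does. This raises a question: *can the true variance of a batch-normalized estimator be minimized through a single-batch loss, with no lower bound on the propensity scores?*

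A loss that only bounds the variance from above is not enough. The jackknife has long been known to give such a bound [6]. However, the minimizer of an upper bound can be poor if the bound is much looser for some models than for others. We need an inequality in the reverse direction, uniform over weights and residuals.

Our contributions, for independent clicks and bounded residuals, are as follows.

— We prove a sharp, weight-free bound on the interaction spectrum of a self-normalized average, and deduce a reverse Efron–Stein inequality with a logarithmic factor. Both extend to independent random weights with no moment assumption.

— We prove that the Efron–Stein bound has relative error $O(1/N)$, up to a remainder exponentially small in the effective number of clicks $N$. The constants are universal.

— We obtain an oracle inequality for the true variance of an imputation model selected by a **Leave-One-Out (LOO)** loss, with the other models held fixed.

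— We show that the delta-method loss has no such guarantee. We also show that no nonnegative variance bound that vanishes without clicks and does not know the true propensities can remove the logarithm or the remainder.

## 2 Preliminaries

In this section, we set up the problem, recall the BADR estimator and its imputation loss, and collect standard facts about variance decompositions.

### 2.1 Problem Formulation

Consider a batch of $n$ user–item pairs. The click indicators $o_i$ are independent Bernoulli variables with means $p_i\in(0,1)$, and $S=\{i:o_i=1\}$. Pair $i$ has prediction error $e_i$, imputed error $\hat e_i$, residual $\delta_i=e_i-\hat e_i$, and learned propensity score $\hat p_i\in(0,1)$. As in [15], only the clicks are random.

We assume $\|\delta_i\|\le M$. The residuals may be vectors in $\mathbb R^d$, such as gradients, and we write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

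Put $w_i=1/\hat p_i$ and $v_i=p_i(1-p_i)$, and define

$$W=W(S)=\sum_{i\in S}w_i,\qquad a_i=\frac{w_i}{W}\ \ (i\in S),\qquad T(S)=\sum_{i\in S}a_i\delta_i,\qquad T(\emptyset)=0. \tag{1}$$

Our target is $V=\operatorname{Var}(T)\le M^2$. The effective number of clicks $N$ is defined by

$$\frac1N=\mathbb E\sum_{i\in S}a_i^2+\mathbb P(S=\emptyset). \tag{2}$$

We measure propensity error by any $\kappa\ge1$ such that

$$\kappa^{-1}\le\frac{1-\hat p_i}{1-p_i}\le\kappa\quad\text{for all }i. \tag{3}$$

Accurate scores allow $\kappa=1$. If all $p_i$ and $\hat p_i$ are at most $\bar p$, then $\kappa=1/(1-\bar p)$ works, however large or small the ratios $\hat p_i/p_i$ are.

### 2.2 Existing Estimator and Imputation Loss

#### 2.2.1 BADR Estimator

On a batch with clicks, the estimator of [15, Eq. (13)] equals $T+\sum_{i\le n}\hat e_i/W$. The variance analysis in [15] treats the second term as a constant.

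We make it constant by *batch centering*: subtract the batch mean $\bar e=n^{-1}\sum_i\hat e_i$ from every imputation. The estimator then becomes $\bar e+T$, with $T$ computed from the original residuals. We use $\bar e$ on a batch without clicks, where BADR is undefined. The variance of this centered estimator is exactly $V$.

#### 2.2.2 Delta-Method Loss

In our notation, the imputation loss of [15, Eq. (32)] is

$$\mathcal L_{\rm delta}=\sum_{i\in S}a_i^2\,\|\delta_i-T(S)\|^2. \tag{4}$$

Adding a constant $c$ to all imputations leaves (4) unchanged but shifts the uncentered estimator by $c(n/W-1)$. Thus (4) could not control the variance unless the level of the imputations were fixed, as centering does.

### 2.3 Variance Decomposition

The functions $\chi_A=\prod_{i\in A}(o_i-p_i)/\sqrt{v_i}$ form an orthonormal basis. Let $V_k$ be the sum of the squared norms of the coefficients of $T$ over sets $A$ of size $k$. Write

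$$R_m(T)=\sum_{k>m}V_k,\qquad \Delta_iT(S)=T(S\cup\{i\})-T(S\setminus\{i\}).$$

Parseval's identity gives the following standard formulas [14, Ch. 8]:

$$V=\sum_{k\ge1}V_k,\qquad I:=\sum_iv_i\,\mathbb E\|\Delta_iT\|^2=\sum_{k\ge1}kV_k=\sum_{m\ge0}R_m(T), \tag{5}$$

$$0\le I-V\le\sum_{k\ge2}\binom k2V_k=\sum_{i<j}v_iv_j\,\mathbb E\|\Delta_i\Delta_jT\|^2. \tag{6}$$

The bound $V\le I$ is the Efron–Stein inequality [6]. The upper bound in (6) is the second iterated jackknife inequality [2].

## 3 Method

In this section, we explain the difficulty and define the LOO loss. We then analyze it, derive a guarantee for its minimizer, and extend the analysis to random weights.

### 3.1 Motivation

Suppose that one click has a dominant weight. It can move $T$ by an amount of order $M$, so it contributes heavily to the variance. It also pulls $T$ toward its own residual, which makes its term in (4) nearly zero. The delta-method loss therefore overlooks the very clicks for which normalization was introduced. Table 1 summarizes the consequences.

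**Table 1. Expected imputation losses under accurate propensity scores**

| | Delta-method loss | LOO loss |
|---|---|---|
| Always at least a constant times $V$ | No (Theorem 4.1) | Yes, at least $V$ |
| Relative error $O(1/N)$, up to a remainder $M^2e^{-\Omega(N)}$ | No (Theorem 4.1) | Yes (Theorem 3.4) |
| Minimizer has near-optimal variance | No (Theorem 4.1) | Yes (Theorem 3.6) |

### 3.2 Leave-One-Out Imputation Loss

We compare each clicked residual with the average of the other clicked residuals:

$$\mathcal L_{\rm LOO}=\sum_{i\in S}(1-\hat p_i)\,\|T(S)-T(S\setminus\{i\})\|^2=\sum_{i\in S}(1-\hat p_i)\,a_i^2\,\|\delta_i-T(S\setminus\{i\})\|^2. \tag{7}$$

When $|S|\ge2$, this multiplies the $i$th term of (4) by $(1-\hat p_i)/(1-a_i)^2$. The correction is the classical jackknife, or HC3, adjustment [13]. Our contribution is its two-sided guarantee.

The loss is a convex quadratic in the imputations, and it lies in $[0,4M^2]$. Since $\Delta_iT$ does not depend on $o_i$, we have $\mathbb E\mathcal L_{\rm LOO}=\sum_ip_i(1-\hat p_i)\mathbb E\|\Delta_iT\|^2$. Therefore

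$$\kappa^{-1}I\le\mathbb E\mathcal L_{\rm LOO}\le\kappa I. \tag{8}$$

### 3.3 Theoretical Analysis

It remains to bound $I$ in terms of $V$. Instead of expanding the ratio $T$, we write it as an average of simpler functions. A *decision list* returns $\delta_i$ for the smallest $i$ with $o_i=1$, and returns a default value $\delta_{n+1}$ if there is no such $i$.

**Lemma 3.1 (Spectrum of a Decision List).** *If all values of a decision list $F$ have norm at most $M$, then $R_m(F)\le M^22^{-m}$ for every integer $m\ge0$ and all $p_1,\dots,p_n$.*

*Proof.* The case $m=0$ is $\operatorname{Var}(F)\le M^2$, so let $m\ge1$. Put $\pi_i=\prod_{j<i}(1-p_j)$ and $\mu_i=\mathbb E[F\mid o_j=0\text{ for all }j<i]$. Revealing the clicks in order gives the martingale decomposition

$$F-\mathbb EF=\sum_{i=1}^nF_i,\qquad F_i=(\delta_i-\mu_{i+1})(o_i-p_i)\prod_{j<i}(1-o_j).$$

Let $c_i=\mathbb E\|F_i\|^2=\pi_iv_i\|\delta_i-\mu_{i+1}\|^2$. By orthogonality,

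$$\sum_{l\ge i}c_l=\pi_i\operatorname{Var}(F\mid o_j=0\text{ for all }j<i)\le M^2\pi_i. \tag{9}$$

The expansion of $F_i$ involves only sets whose largest element is $i$. Hence different $F_i$ involve different sets.

Next, $1-o_j=(1-p_j)-\sqrt{v_j}\,\chi_{\{j\}}$. The two squared coefficients are in the proportion $(1-p_j):p_j$. Let $o'$ be an independent copy of $o$. The mass $c_i$ is then distributed over degrees according to the law of $1+\sum_{j<i}o'_j$. Consequently,

$$R_m(F)=\sum_ic_iq_i,\qquad q_i=\mathbb P\Big(\sum_{j<i}o'_j\ge m\Big). \tag{10}$$

The sequence $q_i$ is nondecreasing and $q_1=0$. Summation by parts and (9) give

$$R_m(F)\le M^2\sum_{i\ge2}(q_i-q_{i-1})\pi_i.$$

Here $q_i-q_{i-1}$ is the probability that the $m$th click of $o'$ occurs at position $i-1$. Also, $\pi_i$ is the probability that $o$ has no click up to that position. The sum is therefore the probability that $o'$ collects $m$ clicks strictly before $o$ has any.

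Condition on the set of positions where $o_j+o'_j\ge1$. The event requires this set to have at least $m$ elements, and requires $(o_j,o'_j)=(0,1)$ at each of the first $m$. These requirements are conditionally independent, and each has probability $(1-p_j)/(2-p_j)\le1/2$. □

**Theorem 3.2 (Spectrum of the Self-Normalized Average).** *For all propensities, all positive weights, and all residuals with $\|\delta_i\|\le M$,*

$$R_m(T)\le M^22^{-m}\qquad(m=0,1,2,\dots).$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, independent of the clicks. Order the pairs by increasing $\xi_i/w_i$. Let $F_\xi$ be the decision list in this order, with default $0$.

For a fixed nonempty $S$, pair $i\in S$ comes first in $S$ with probability $w_i/W(S)$. Hence $T=\mathbb E_\xi F_\xi$. The map $F\mapsto R_m(F)$ is the squared norm of an orthogonal projection, so it is convex. Jensen's inequality and Lemma 3.1 finish the proof. □

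**Corollary 3.3 (Reverse Efron–Stein Inequality).** *Under the same assumptions,*

$$V\le I\le V\Big(2+\log_2\frac{M^2}V\Big)\le2M^2,$$

*where the middle bound is read as $0$ when $V=0$.*

*Proof.* If $V=0$, then $I=0$ by (5). Otherwise write $\log_2(M^2/V)=l+f$, with $l\ge0$ an integer and $0\le f<1$. Use $R_m\le V$ for $m\le l$, and Theorem 3.2 for $m>l$. By (5),

$$I\le(l+1)V+M^22^{-l}=V(l+1+2^f)\le V(l+f+2),$$

since $2^f\le1+f$ on $[0,1]$. Finally, $v\mapsto v(2+\log_2(M^2/v))$ is increasing on $(0,M^2]$. □

The logarithm matters only when the variance is exponentially small in the effective number of clicks, as the next theorem shows.

**Theorem 3.4 (Relative Error).** *Under the same assumptions, let $g(x)=\sum_jp_jw_j^2/(x+w_j)^2$ for $x\ge0$. For every $x>0$,*

$$I-V\le2g(x)\,I+65M^2\sqrt{\mathbb P(W<x)}. \tag{11}$$

*Consequently,*

$$I\le\Big(1+\frac{19}N\Big)V+75M^2e^{-N/512}. \tag{12}$$

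*Proof.* **Step 1: second differences.** Suppose that $i,j\notin S$ are distinct, and put $b_i=w_i/(W(S)+w_i)$. Directly from (1), including when $S=\emptyset$,

$$\Delta_iT(S)=b_i(\delta_i-T(S)),\qquad \Delta_i\Delta_jT(S)=-\frac{w_j\,\Delta_iT(S)+w_i\,\Delta_jT(S)}{W(S)+w_i+w_j}.$$

It follows that

$$\|\Delta_i\Delta_jT\|^2\le2b_j^2\|\Delta_iT\|^2+2b_i^2\|\Delta_jT\|^2.$$

Define $G(S)=\sum_{i\notin S}p_i\|\Delta_iT(S)\|^2$. Then $\mathbb EG=I$ and $G\le4M^2g(W)$. For any function $\varphi$ of $S\setminus\{i,j\}$, we have $v_iv_j\mathbb E\varphi=p_ip_j\mathbb E[\mathbf 1\{i,j\notin S\}\varphi]$. Inserting these facts into (6) yields

$$I-V\le2\,\mathbb E[g(W)G]. \tag{13}$$

**Step 2: the tail of $g(W)$.** The function $g$ is continuous and strictly decreases to $0$. For $z>0$, Markov's inequality and $1-e^{-u}\ge u/(1+u)$ give

$$\mathbb P(W\le z)\le e\,\mathbb Ee^{-W/z}\le\exp\Big(1-\sum_jp_j(1-e^{-w_j/z})\Big)\le e^{1-g(z)}.$$

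The bound also holds at $z=0$, because $\mathbb P(W=0)\le e^{-\sum_jp_j}$. Thus $\mathbb P(g(W)\ge t)\le e^{1-t}$ for all $t>0$. With $\xi$ standard exponential, we obtain $\mathbb Eg(W)^4\le\mathbb E(1+\xi)^4=65$.

Now split (13) according to whether $W\ge x$. The Cauchy–Schwarz inequality gives

$$I-V\le2g(x)I+8M^2\,\mathbb E\big[g(W)^2\mathbf 1\{W<x\}\big]\le2g(x)I+8\sqrt{65}\,M^2\sqrt{\mathbb P(W<x)}.$$

Since $8\sqrt{65}<65$, this proves (11).

**Step 3: choosing the threshold.** If $N<128$, then (12) follows from $I\le2M^2$. Assume $N\ge128$, and let $y$ be a median of $W$. It is positive because $\mathbb P(W=0)\le1/N$. By (2),

$$\frac1N\ge\sum_jp_j\,\mathbb E\Big(\frac{w_j}{w_j+W(S\setminus\{j\})}\Big)^2\ge\mathbb Eg(W)\ge\frac{g(y)}2.$$

Put $u_j=\min(w_j/y,1)$, $Z=\sum_jo_ju_j$ and $\sigma^2=\sum_jp_ju_j^2$. Since $u_j\le2w_j/(y+w_j)$,

$$\operatorname{Var}(Z)\le\sigma^2\le4g(y)\le8/N\le1/16.$$

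Moreover, $\min(W/y,1)\le Z\le W/y$, so $\mathbb P(Z\ge1)\ge1/2$. Cantelli's inequality then gives $\mathbb EZ\ge1-\sigma\ge3/4$.

From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\mathbb Ee^{-t(Z-\mathbb EZ)}\le e^{t^2\sigma^2/2}$ for $t\ge0$. Hence

$$\mathbb P(W<y/2)\le\mathbb P(Z\le\mathbb EZ-1/4)\le e^{-1/(32\sigma^2)}\le e^{-N/256}.$$

Also, $g(y/2)\le4g(y)\le8/N$. Taking $x=y/2$ in (11) gives

$$(1-16/N)\,I\le V+65M^2e^{-N/512}.$$

For $N\ge128$, we have $(1-16/N)^{-1}\le\min\{1+19/N,\,8/7\}$, and (12) follows. □

Define

$$\Psi(v)=\min\Big\{v\Big(2+\log_2\frac{M^2}v\Big),\ \Big(1+\frac{19}N\Big)v+75M^2e^{-N/512}\Big\},\qquad\Psi(0)=0. \tag{14}$$

This function is concave and nondecreasing on $[0,M^2]$.

**Corollary 3.5 (Two-Sided Guarantee).** *Under the assumptions of Section 2.1,*

$$\kappa^{-1}V\le\mathbb E\mathcal L_{\rm LOO}\le\kappa\Psi(V).$$

*Proof.* Combine (8), Corollary 3.3 and Theorem 3.4. □

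*Remark.* With accurate propensity scores, $\mathbb E\mathcal L_{\rm LOO}=(1+O(1/N))V$ whenever $V\ge M^2e^{-N/1024}$. The constants in (12) are not optimized. At practical batch sizes, Corollary 3.3 and (11) are the more informative bounds.

### 3.4 Guarantee for the Learned Imputation Model

Take $K$ batches with independent clicks, and hold the propensity and CVR models fixed. Let $\mathcal H$ be a finite class of imputation models whose residuals have norm at most $M$.

For $h\in\mathcal H$, let $\bar V(h)$ and $\bar{\mathcal L}(h)$ be the averages of $V$ and $\mathcal L_{\rm LOO}$ over the batches. The average of the $K$ centered batch estimators has variance $\bar V(h)/K$. Put $V^*=\min_h\bar V(h)$. Let $\kappa$ satisfy (3) in every batch, and use the smallest $N$ among the batches in (14).

**Theorem 3.6 (Variance Oracle Inequality).** *Any minimizer $h^\circ$ of $\mathbb E\bar{\mathcal L}$ satisfies $\bar V(h^\circ)\le\kappa^2\Psi(V^*)$. For $\varepsilon,\eta\in(0,1]$, with probability at least $1-\eta$, any minimizer $\hat h$ of $\bar{\mathcal L}$ satisfies*

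$$\bar V(\hat h)\le e^\varepsilon\kappa^2\Psi(V^*)+\frac{13\kappa M^2\ln(2|\mathcal H|/\eta)}{\varepsilon K}.$$

*Here $\bar V(\hat h)$ refers to a fresh draw of the clicks.*

*Proof.* Write $\mu(h)=\mathbb E\bar{\mathcal L}(h)$. Corollary 3.5 and the concavity of $\Psi$ give

$$\kappa^{-1}\bar V(h)\le\mu(h)\le\kappa\Psi(\bar V(h)).$$

This proves the first claim.

For $X\in[0,4M^2]$ and real $t$, convexity gives $\mathbb Ee^{tX/(4M^2)}\le\exp\big((e^t-1)\mathbb EX/(4M^2)\big)$. Apply this to each batch loss with $t=\pm\varepsilon$, and put $B=4M^2\ln(2|\mathcal H|/\eta)/K$. By Markov's inequality and a union bound, with probability at least $1-\eta$, every $h$ satisfies

$$(1-e^{-\varepsilon})\mu(h)-B\le\varepsilon\bar{\mathcal L}(h)\le(e^\varepsilon-1)\mu(h)+B.$$

On this event, $\mu(\hat h)\le e^\varepsilon\min_h\mu(h)+2B/(1-e^{-\varepsilon})$. The second claim follows from $1-e^{-\varepsilon}\ge(1-e^{-1})\varepsilon$ and $8/(1-e^{-1})<13$. □

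*Remark.* Neither bound contains an inverse propensity score or a moment of the weights.

### 3.5 Leave-One-Out Joint Learning

Algorithm 1 inserts (7) into the joint learning scheme of [15, 19]. Prefix and suffix sums give all the leave-one-out averages in linear time, without dividing by a small $1-a_i$.

> **Algorithm 1: Joint Learning with the LOO Loss**
> **Input:** the data and a fitted propensity model.
> **repeat**
> 1. Draw a batch, and compute $T(S)$ and $T(S\setminus\{i\})$ for all $i\in S$.
> 2. Take a gradient step on $\mathcal L_{\rm LOO}$ for the imputation model.
> 3. Take a gradient step on $\bar e+T$ for the CVR model.
>
> **until** the stopping rule is met.

Theorem 3.6 concerns the imputation objective with the other models fixed. We make no claim about the convergence of the alternating updates or the bias of the estimator.

### 3.6 Extension to Random Weights and Labels

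Theorem 3.2 and Corollary 3.3 also cover random conversion labels and ordinary self-normalized importance sampling.

For independent variables $Z=(Z_1,\dots,Z_n)$, let $\mathcal P_m(Z)$ be the closed span in $L^2$ of the functions of at most $m$ of them. Define $R_m(F)$ as the squared distance from $F$ to $\mathcal P_m(Z)$, and put $I=\sum_i\mathbb E\operatorname{Var}(F\mid Z_j,\ j\ne i)$. By the Hoeffding decomposition, $R_0(F)=\operatorname{Var}(F)$ and $I=\sum_{m\ge0}R_m(F)$ [6, 14].

**Theorem 3.7 (General Self-Normalized Averages).** *Let the pairs $(W_i,Y_i)$ be independent, with $0\le W_i<\infty$ and $\|Y_i\|\le M$. The two variables within a pair may be dependent. Let $T=\sum_iW_iY_i/\sum_iW_i$, with $T=0$ when the denominator vanishes, and let $V=\operatorname{Var}(T)$. Then*

$$R_m(T)\le M^22^{-m}\quad(m\ge0),\qquad V\le I\le V\Big(2+\log_2\frac{M^2}V\Big).$$

*Proof.* We use one observation twice. Suppose that each $Z_i'$ is a function of $Z_i$. By independence, conditional expectation given $Z'$ maps $\mathcal P_m(Z)$ into $\mathcal P_m(Z')$. It is also an $L^2$ contraction, so it does not increase $R_m$.

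First let $(X_i,Y_i)$ be independent pairs taking finitely many values, with $X_i\in(0,\infty]$. Let $F$ be the $Y_i$ with the smallest finite $X_i$, breaking ties by index. Put $F=0$ if no $X_i$ is finite. We may set $Y_i=0$ when $X_i=\infty$.

For each $i$, list the possible values $(x,y)$ with finite $x$ in nondecreasing order of $x$. Attach an independent bit to each value. Its success probability is the probability of that value, conditional on no earlier value occurring. The first successful bit in this block then generates $(X_i,Y_i)$, and no success generates $X_i=\infty$.

Order all bits by $x$, then by $i$, then by position within the block. In this order, $F$ is a decision list. If some bit succeeds surely, end the list at the first such bit and use its value as the default. A function of at most $m$ bits involves at most $m$ blocks. Lemma 3.1 and the observation therefore give $R_m(F)\le M^22^{-m}$ with respect to the pairs $(X_i,Y_i)$.

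Now put $X_i=\xi_i/W_i$, with independent standard exponential $\xi_i$, and define $F$ in the same way. Replace $X_i$ by $\lceil tX_i\rceil/t$ when $X_i\le t$, and by $\infty$ otherwise. Replace $Y_i$ by finite-valued functions of $Y_i$ that have norm at most $M$ and converge to it as $t\to\infty$.

The finite $X_i$ are almost surely distinct. Hence the discretized versions of $F$ converge to $F$ almost surely and in $L^2$. This gives $R_m(F)\le M^22^{-m}$ with respect to the triples $(W_i,Y_i,\xi_i)$.

Finally, $T=\mathbb E[F\mid(W_i,Y_i)_{i\le n}]$, so the observation gives the bound on $R_m(T)$. The bounds on $I$ follow as in Corollary 3.3. □

*Remark.* Take $n+1$ identically distributed pairs. Let $T_{-i}$ omit pair $i$, and let $\bar T$ be the mean of the $T_{-i}$. Then

$$\mathbb E\sum_i\|T_{-i}-\bar T\|^2=\frac n2\,\mathbb E\|T_{-1}-T_{-2}\|^2=I.$$

Thus this jackknife sum overestimates the $n$-sample variance by a factor of at most $2+\log_2(M^2/V)$ in expectation, even when the weights have infinite mean.

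## 4 Worst-Case Instances

In this section, we use explicit scalar instances to answer three **Research Questions (RQ)**:

- *RQ1*: Does the delta-method loss have a comparable guarantee?
- *RQ2*: Can another loss remove the logarithm or the exponential remainder?
- *RQ3*: Is the spectral bound sharp?

### 4.1 Failure of the Delta-Method Loss (RQ1)

**Theorem 4.1 (Unbounded Selection Error).** *For every sufficiently large even $r$, there are a batch of size $2r$ with accurate propensity scores and $N\ge r/5$, and two imputation models $A$ and $B$ with residuals in $[-1,1]$, such that*

$$\mathbb E\mathcal L_{\rm delta}(A)\le\frac8{r^3},\qquad\mathbb E\mathcal L_{\rm delta}(A)<\mathbb E\mathcal L_{\rm delta}(B),\qquad V(A)\ge\frac1{16r},\qquad V(B)\le\frac{180}{r^3}.$$

*The expected LOO loss is smaller for $B$.*

*Proof.* Take $r$ *head* pairs with $p_i=\hat p_i=1/2$ and $r$ *tail* pairs with $p_i=\hat p_i=r^{-2}$. Model $A$ has residual $1$ on the tail and $0$ on the head. Model $B$ has residual $0$ on the tail. On the head, it has residual $\beta=3/r$ for half of the pairs and $-\beta$ for the rest.

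The probability $q$ of at least one tail click lies in $[1/(2r),1/r]$. The number $k$ of head clicks is binomial with parameters $r$ and $1/2$. Hence

$$1/N\le q+2\,\mathbb E[1/(k+1)]\le5/r.$$

Consider $A$. Without a tail click, both $T$ and $\mathcal L_{\rm delta}$ vanish. With one, $W\ge r^2$ and $0\le1-T\le2/r$, so

$$\mathcal L_{\rm delta}(A)\le(2/r)^2+r(2/r^2)^2\le8/r^2.$$

Therefore $\mathbb E\mathcal L_{\rm delta}(A)\le8/r^3$. On the other hand, $T\ge1/2$ whenever there is a tail click. This gives $V(A)\ge q(1-q)/4\ge1/(16r)$.

Consider $B$. By (7) and (8),

$$V(B)\le\mathbb E\mathcal L_{\rm LOO}(B)\le4\beta^2/N\le180/r^3.$$

If there is no tail click and $k\ge1$, then $\mathcal L_{\rm delta}(B)=(\beta^2-T^2)/k$. This event has probability tending to one. By the law of large numbers, $k/r\to1/2$ and $T/\beta\to0$ in probability. Hence $r^3\mathcal L_{\rm delta}(B)\to18$ in probability, and Fatou's lemma gives $\liminf r^3\,\mathbb E\mathcal L_{\rm delta}(B)\ge18>8$.

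Finally, $\mathbb E\mathcal L_{\rm LOO}(A)\ge V(A)>180/r^3$ for large $r$. □

*Remark.* The delta-method loss selects a model with at least $r^2/2880$ times the optimal variance, although the effective number of clicks tends to infinity. This is a worst-case statement, and it does not conflict with the empirical gains reported in [15].

### 4.2 Limits of Single-Batch Losses (RQ2)

Fix a batch with equal learned scores and $\delta_i=M$ for all $i$. A *batch loss* $\ell$ is any function of the observed data. It may use the learned scores but not the true ones, so on this batch it is a function $\ell(S)$.

**Theorem 4.2 (Necessity of Both Error Terms).** *Let $0<p_0\le1/2$. Suppose that $\ell\ge0$, that $\ell(\emptyset)=0$, and that $\mathbb E\ell\ge V$ for all true propensities in $(0,p_0]^n$. Suppose now that all true propensities equal $p\le p_0$.*

1. *If $np\ge1$, then $\mathbb E\ell\ge V\ln(M^2/V)$.*
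2. *If $C\ge1$ and $np\ge C+1$, then $\mathbb E\ell\ge CV+M^2e^{-4N}$.*

*Proof.* Here $T=M\mathbf 1\{S\ne\emptyset\}$. By continuity, $\mathbb E\ell\ge V$ remains valid when some propensities are zero. Set $p_i=t$ and all the others to zero. Then $t\,\ell(\{i\})\ge M^2t(1-t)$. Letting $t\downarrow0$ gives $\ell(\{i\})\ge M^2$.

Return to equal propensities, and put $\theta=(1-p)^n$. Then $V=M^2\theta(1-\theta)$. Keeping only the outcomes with exactly one click,

$$\mathbb E\ell\ge M^2\theta\,\frac{np}{1-p}\ge M^2\theta\ln\frac1\theta. \tag{15}$$

If $np\ge1$, then $\ln(1/\theta)\ge1$. Since $(1-\theta)\ln\frac1{1-\theta}\le\theta$,

$$V\ln\frac{M^2}V\le M^2\theta\Big((1-\theta)\ln\frac1\theta+\theta\Big)\le M^2\theta\ln\frac1\theta.$$

This proves the first claim.

For the second, (15) gives $\mathbb E\ell-CV\ge M^2\theta(np-C)\ge M^2\theta$. We have $\theta\ge e^{-2np}$ because $p\le1/2$. Also,

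$$1/N=\mathbb E[1/\max(|S|,1)]\le2\,\mathbb E[1/(|S|+1)]\le2/(np).$$

Hence $\theta\ge e^{-4N}$. □

*Remark.* The condition $\ell(\emptyset)=0$ is forced whenever $\mathbb E\ell$ tends to zero with $V$, as one sees by letting all propensities tend to zero. Taking $n$ large makes $V/M^2$ arbitrarily small, so no such loss is within a universal constant factor of the variance. The LOO loss, multiplied by $\kappa$, attains the optimal logarithmic order.

### 4.3 Sharpness of the Spectral Bound (RQ3)

**Theorem 4.3 (Sharpness).** *For every $m\ge0$, the supremum of $R_m(T)$ over all batches with $|\delta_i|\le M$ equals $M^22^{-m}$. The supremum of $I$ equals $2M^2$.*

*Proof.* Take $p_i=p$, $\delta_i=(-1)^iM$ and $w_i=\rho^{\,n+1-i}$. As $\rho\to\infty$, the function $T$ converges to the decision list $F$ in the natural order, with default $0$.

In the notation of Lemma 3.1, $\mu_{i+1}$ is an alternating sum with decreasing terms, so $|\mu_{i+1}|\le pM$. Thus $c_i\ge(1-p)^3M^2p\,\pi_i$. Formula (10) also holds for $m=0$, and it gives

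$$R_m(F)\ge(1-p)^3M^2\sum_{i\le n}p\,\pi_iq_i\ \xrightarrow[n\to\infty]{}\ (1-p)^3M^2\Big(\frac{1-p}{2-p}\Big)^m.$$

Indeed, the limiting sum is the probability that $o'$ has $m$ clicks strictly before the first click of $o$. Now let $p\downarrow0$. The same family works for every $m$, so (5) gives the claim about $I$. □

## 5 Related Work

In this section, we review the closest work on imputation learning and variance estimation.

### 5.1 Variance-Reducing Imputation

Fitting the imputation model to minimize the variance of a DR estimator goes back at least to Cao et al. [3]. The idea was developed for off-policy evaluation in [7] and for CVR prediction in [5, 8]. These objectives are based on unnormalized estimators or on asymptotic variances. Swaminathan and Joachims [18] used a delta-method variance to regularize self-normalized learning, and Pan et al. [15] used one as a per-batch imputation loss. Theorem 3.6 instead controls the exact variance of the normalized batch estimator.

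### 5.2 Jackknife and Self-Normalized Estimators

The downward bias of residual-based variance estimates under high leverage is well known in regression, as is the jackknife remedy [4, 9, 13]. Theorem 4.1 uses this mechanism to produce a failure of model selection.

For self-normalized importance sampling, Agapiou et al. [1] bound the mean squared error through moments of the weights. Kuzborskij and Szepesvári [11] and Kuzborskij et al. [12] derive concentration bounds from Efron–Stein proxies. Those results control fluctuations from above. Ours limit how far the Efron–Stein sum can exceed the variance.

### 5.3 Reverse Variance Inequalities

Bousquet and Houdré [2] give two-sided variance inequalities in terms of higher-order differences. Schulte and Trapp [17] prove a reverse Poincaré inequality for Poisson functionals, with a version for Rademacher sequences. It assumes that the integrated squared second differences are at most a constant times the integrated squared first differences. Theorem 3.4 follows their strategy of comparing these two quantities. For self-normalized averages, however, Theorem 4.2 shows that no universal constant is available, so an exceptional event has to be handled.

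The exponential race in Theorem 3.2 is the classical representation of Luce's choice rule [20]. Decision lists were introduced by Rivest [16], and the exponential decay of their spectra under the uniform distribution is standard; see [14] for background. Definition (2) is a version of Kish's effective sample size [10]. To our knowledge, the sharp bound under arbitrary product distributions and the resulting weight-free reverse inequalities for self-normalized averages are new.

## 6 Conclusion

We asked whether the variance of a batch-normalized DR estimator can be minimized through a single-batch loss under arbitrarily sparse clicks. For independent clicks, centered imputations and bounded residuals, the LOO loss does so up to the propensity factor $\kappa^2$ and a logarithm. The logarithm can be replaced by $1+O(1/N)$ at the price of an exponentially small remainder. The delta-method loss has no such guarantee.

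Some questions remain. The best leading coefficient of $V\ln(M^2/V)$ in the upper bound on $I$ lies between $1$ and $1/\ln2$, and we have not determined it. Theorem 4.2 concerns approximation of the variance, so it leaves open whether another loss could select models within a constant factor. We have also run no experiments, and the effect of the LOO loss on ranking quality remains to be measured.
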